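# When pre-identified edges help: true negative probabilities in the completion of a partially identified Gaussian graph

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study the probability that a sparse partial correlation estimator selects no false edge when the penalty on some true edges is reduced or removed. Yu *and others* (2015) showed that removing the penalty does not lower this probability in the fixed-dimensional limit, provided that every true edge is pre-identified. We give a finite-sample Gaussian approximation to the probability for an arbitrary set of pre-identified true edges. It requires bounded eigenvalues, a minimum edge strength, and known or asymptotically linear estimates of the diagonal of the concentration matrix, but no irrepresentable condition. When the degrees and two Hessian norms are suitably bounded, it extends the inequality of Yu *and others* to $p\gg n$, uniformly in the tuning parameter.

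We then determine exactly how far the inequality extends to partial information. For a given graph, it holds in the limit for every covariance matrix if and only if the penalty is constant on the edges of each connected component that is not a clique. Finally, in a growing AR(1) network with correlation 0.9, pre-identifying a single true edge can destroy sign consistency for every value of the tuning parameter.

*Keywords:* Anderson's inequality; Concentration matrix; Gaussian approximation; Gaussian graphical models; Partially identified graph; Weighted lasso.

## 1. INTRODUCTION

Gene networks are usually estimated from far fewer samples than genes, and interaction databases supply some of their edges in advance. A common way to use this information is to penalize the listed edges less than the other pairs. Since the databases are incomplete, it matters whether a correct but partial list protects against false discoveries.

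Let $X\sim N_p(0,\Sigma)$ have concentration matrix $\Sigma^{-1}=(\sigma^{ij})$ and partial correlations $\rho^{ij}=-\sigma^{ij}/\sqrt{\sigma^{ii}\sigma^{jj}}$. Its graph $G=(V,E)$ joins $i\ne j$ when $\rho^{ij}\neq0$. Meinshausen and Bühlmann (2006) estimate $G$ by separate lasso regressions. Peng *and others* (2009) fit these regressions jointly in the sparse partial correlation estimation (SPACE) method, and prove consistency under an irrepresentable condition.

Yu *and others* (2015) remove the SPACE penalty from a set $\mathcal K$ of pre-identified edges, and call the result statistical completion of a partially identified graph (SCPG). Their Theorem 3.1 states that the asymptotic true negative probability of SCPG is at least that of SPACE. It is stated for a reduced model with $\mathcal K=E$, and rests on the fixed-dimensional theory of Knight and Fu (2000) and the inequality of Anderson (1955).

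Wang *and others* (2013), Zuo *and others* (2017), and Bu and Lederer (2017) propose other penalties based on prior information. Ma *and others* (2016) show that such information improves an upper bound on the Frobenius error. Zhou *and others* (2009) give sufficient conditions for selection by a weighted lasso. Bounds of this kind do not order the actual error probabilities of two methods. Hejný *and others* (2025) derive limiting selection probabilities for general penalized M-estimators, and Bogdan *and others* (2025) do so for the partial correlation graphical lasso. Both keep $p$ fixed.

In this paper, we strengthen the theorem of Yu *and others* in two directions.

- Under the conditions of Section 3, we prove it with an explicit finite-sample error, allowing $p\gg n$, estimated diagonals and every value of the tuning parameter.
- We characterize all graphs and all sets $\mathcal K\subseteq E$ for which the limiting inequality holds for every covariance matrix. The characterization also covers partial reductions of the penalty.

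The use of Anderson's inequality is due to Yu *and others*. Our expansion uses the primal-dual witness of Wainwright (2009), with Hessian norms like those of Ravikumar *and others* (2011). Berry–Esseen bounds were applied to lasso selection by Bach (2009) and to partial correlations by Wasserman *and others* (2014).

Section 2 defines the estimators, Section 3 states the main results, and Section 4 treats the AR(1) network. Section 5 concludes, and the appendices contain the proofs.

## 2. PENALTIES FOR A PARTIALLY IDENTIFIED GRAPH

Let $X^1,\dots,X^n$, $n\ge3$, be independent copies of $X$, and let $\mathbb E_n$ denote the sample mean. Let $N$ be the set of non-adjacent pairs, and assume that $E$ and $N$ are non-empty. Given estimates $\hat\sigma^{ii}>0$ and multipliers $\theta\in[0,1]^E$, we minimize

$$
\frac n2\sum_{i=1}^p\mathbb E_n\Big(X_i-\sum_{j\ne i}r_{ij}\sqrt{\hat\sigma^{jj}/\hat\sigma^{ii}}\,X_j\Big)^2+\lambda\sum_{e\in E}\theta_e|r_e|+\lambda\sum_{f\in N}|r_f| \tag{2.1}
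$$

over $r_{ij}=r_{ji}$. SPACE is the case $\theta=\mathbf 1$. SCPG has $\theta_e=0$ on $\mathcal K$ and $\theta_e=1$ on $E\setminus\mathcal K$, so the reduced model of Yu *and others* is the case $\theta=\mathbf 0$.

The *true negative probability* $P_\theta(\lambda)$ is the probability that the minimizer vanishes on $N$. Our results hold for any measurable choice of minimizer.

Put $v_i=1/\sigma^{ii}$ and $U_i=\sqrt{\sigma^{ii}}X_i$. Let $R=(\rho^{ij})$ have zero diagonal, and define

$$
\Gamma=\operatorname{Cov}(U)=(I-R)^{-1},\qquad \varepsilon=(I-R)U,\qquad \psi_i=(1-\varepsilon_i^2)/2 .
$$

Then $\operatorname{Cov}(\varepsilon,U)=I$ and $\operatorname{Cov}(\varepsilon)=I-R$. Let $d$ be the maximum degree of $G$, and let $L=\log(np)$. We use two conditions.

**(C1)** The eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$.

**(C2)** For some $\chi\in\{0,1\}$ and $\Delta_n\le\sqrt{L/n}$, with probability at least $1-\pi_n$,
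$$
\max_i\big|\tfrac12\log(\hat\sigma^{ii}/\sigma^{ii})-\chi\,\mathbb E_n\psi_i\big|\le\Delta_n .
$$

Known diagonals satisfy (C2) with $\chi=\Delta_n=\pi_n=0$.

Alternatively, let $1/\hat\sigma^{ii}$ be the mean squared residual of a regression of $X_i$ on the other variables. Suppose that, uniformly in $i$ and with high probability, the coefficients have $\ell_1$ error $O(d\sqrt{L/n})$ and in-sample mean squared prediction error $O(dL/n)$. These are the usual lasso rates (Bickel *and others*, 2009). Expanding the square gives $\sigma^{ii}/\hat\sigma^{ii}=\mathbb E_n\varepsilon_i^2+O(dL/n)$. Thus (C2) holds with $\chi=1$ and $\Delta_n=O(dL/n)$ when $d^2L=o(n)$.

Throughout, $c,C,C_0,\dots$ are positive constants depending only on $\Lambda$.

## 3. FINITE-SAMPLE AND ASYMPTOTIC ERROR PROBABILITIES

The population Hessian $H$ and the score $\xi$ are indexed by pairs and defined by

$$
(Hx)_{ij}=v_i\sum_{k\ne i}\Gamma_{jk}x_{ik}+(i\leftrightarrow j),
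$$
$$
\xi_{ij}=v_i\Big\{U_j\varepsilon_i-\chi\sum_{k\ne i}\Gamma_{jk}\rho^{ik}(\psi_k-\psi_i)\Big\}+(i\leftrightarrow j),
$$

where $(i\leftrightarrow j)$ repeats the preceding term with the two indices exchanged. With $s_e=\operatorname{sign}(\rho^e)$, let

$$
Q=H_{NE}H_{EE}^{-1},\qquad \zeta=\xi_N-Q\xi_E,\qquad b(\theta)=Q\,(\theta_es_e)_{e\in E}.
$$

For $Z\sim N(0,\operatorname{Cov}\zeta)$, define
$$
\Phi_\theta(\tau)=\mathrm P\big(\|Z+\tau b(\theta)\|_\infty\le\tau\big).
$$

For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. Put

$$
\kappa=1+\|H_{EE}^{-1}\|_\infty+\|Q\|_\infty,\qquad \nu=\sqrt{d(d+L)/n},\qquad \rho_{\min}=\min_{e\in E}|\rho^e|,
$$
$$
\operatorname{err}(\tau)=\kappa^2\nu\sqrt L\,(\tau+\sqrt L)+\kappa\sqrt{nL}\,\Delta_n+\pi_n+(L^5/n)^{1/4}.
$$

Under (C1), $\kappa$ is bounded if the components of $G$ have bounded size. It is also bounded if $\Sigma^{-1}$ has fixed bandwidth, because the inverse of a well-conditioned positive definite band matrix has geometrically decaying entries (Demko *and others*, 1984). We do not assume the irrepresentable condition $\|b(\mathbf 1)\|_\infty<1$.

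**THEOREM 3.1** Assume (C1) and (C2). Let $\lambda=\tau\sqrt n>0$, and suppose that
$$
\rho_{\min}\ge C_0\kappa(\tau+\sqrt L)/\sqrt n. \tag{3.1}
$$
Then, for every $\theta\in[0,1]^E$,
$$
|P_\theta(\lambda)-\Phi_\theta(\tau)|\le C\operatorname{err}(\tau).
$$
The same bound holds for the probability of recovering the graph with all its signs.

*Proof.* See Appendix B. □

For fixed $\Sigma$, it follows that $P_\theta(\tau\sqrt n)\to\Phi_\theta(\tau)$ if $\sqrt{nL}\Delta_n+\pi_n\to0$. With known diagonals, this fixed-dimensional limit can also be obtained from Hejný *and others* (2025). We next compare the methods in finite samples.

**THEOREM 3.2** Assume (C1) and (C2).

(a) If $\rho_{\min}\ge C\kappa^2\sqrt{L/n}$, then
$$
P_{\mathbf 1}(\lambda)\le P_{\mathbf 0}(\lambda)+C\operatorname{err}(\kappa\sqrt L)\qquad\text{for every }\lambda>0 .
$$

(b) Let $\theta$ satisfy $\beta=\|b(\theta)\|_\infty<1$. If $\lambda=\tau\sqrt n$ satisfies (3.1), then
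$$
P_{\mathbf 1}\big((1-\beta)\lambda\big)\le P_\theta(\lambda)+C\operatorname{err}(\tau).
$$

*Proof.* See Appendix B. □

Part (a) contains the theorem of Yu *and others*. For bounded $\kappa$ and known diagonals, its error tends to zero when $d^2L^2+L^5=o(n)$. With the residual estimates of Section 2, $d^2L^3+L^5=o(n)$ suffices. Part (b) applies to partial information, and its factor $1-\beta$ cannot be increased in general (Appendix C.3).

The next theorem determines when no such factor is needed.

**THEOREM 3.3** Fix $G$, $\theta\in[0,1]^E$ and $\chi\in\{0,1\}$. The following are equivalent.

(i) $\Phi_{\mathbf 1}(\tau)\le\Phi_\theta(\tau)$ for every $\tau>0$ and every positive definite $\Sigma$ with graph $G$.

(ii) For some $\tau>0$, this inequality holds for every positive definite $\Sigma$ with graph $G$.

(iii) $\theta$ is constant on the edges of each connected component of $G$ that is not a clique.

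Under (iii), the inequality is strict if and only if $b(\theta)\ne b(\mathbf 1)$. Under (iii) and the conditions of Theorem 3.1, also $P_{\mathbf 1}(\lambda)\le P_\theta(\lambda)+C\operatorname{err}(\tau)$.

*Proof.* See Appendix C. □

Thus SCPG asymptotically dominates SPACE for every $\Sigma$ with graph $G$ exactly when $\mathcal K$ contains all or none of the edges of each non-clique component. For any other $\mathcal K$, no choice of reduced penalties on $\mathcal K$ restores the guarantee.

Some condition on edge strength is needed even when $\mathcal K=E$.

**PROPOSITION 3.4** Let $\tau>0$ and $m\ne0$. There are models on the three-node path, with fixed known diagonals and partial correlations $1/2$ and $m/\sqrt n$, for which
$$
\lim_{n\to\infty} P_{\mathbf 1}(\tau\sqrt n)>\lim_{n\to\infty}P_{\mathbf 0}(\tau\sqrt n).
$$

*Proof.* See Appendix D. □

For bounded $\kappa$, the condition on $\rho_{\min}$ in Theorem 3.2(a) is therefore sharp up to the factor $\sqrt L$.

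## 4. THE AR(1) NETWORK

The examples behind Theorem 3.3 use variables with unequal variances. A much stronger reversal occurs in a standardized AR(1) network. Number the edge $\{k,k+1\}$ by $k$. Call $k\in\mathcal K$ *$\ell$-isolated* if $\ell+2\le k\le p-\ell-2$ and $\mathcal K$ contains no other edge among $k-\ell,\dots,k+\ell$.

**THEOREM 4.1** There are absolute constants $\ell,c,C$ with the following property. Let $\Sigma_{ij}=0.9^{|i-j|}$, $p\to\infty$ and $L^5=o(n)$. Assume (C2) with $\sqrt n\Delta_n+\pi_n\to0$, and let $\mathcal K\subset E$ contain an $\ell$-isolated edge. Then, with probability tending to one:

(a) for all $\lambda\in[C\sqrt{nL},\,cn]$, SPACE recovers the graph with its signs, whereas SCPG selects a false edge;

(b) there is no $\lambda>0$ at which SCPG recovers the graph with its signs.

*Proof.* See Appendix E. □

The hypothesis holds when $\mathcal K$ is a single edge in the middle of the chain. It also holds with probability tending to one if the edges are pre-identified independently, each with a fixed probability in $(0,1)$. This does not conflict with the simulations of Yu *and others*, which report error rates averaged over pairs.

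## 5. CONCLUSION

Under the conditions of Section 3, the benefit of complete prior information persists in high dimensions and extends to complete information about some of the components. Apart from information inside clique components, no other pattern of pre-identified edges carries the guarantee for every covariance matrix.

Three questions remain open. We have not classified the safe patterns when $\Sigma$ is restricted to correlation matrices. We have not shown that the dependence on $d$ and $\kappa$ is optimal. Finally, we treat the diagonal estimates through (C2), and do not prove that the alternating algorithm of Peng *and others* produces estimates satisfying it.

## APPENDIX A. RESULTS USED IN THE PROOFS

**(A1)** (Anderson, 1955.) If $Z$ is centered Gaussian, then $x\mapsto\mathrm P(\|Z+xb\|_\infty\le\tau)$ is even and non-increasing on $[0,\infty)$.

If $\operatorname{Cov}Z$ is non-singular and $b\neq0$, this function is analytic, positive and tends to zero. It is then strictly decreasing on $[0,\infty)$.

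**(A2)** (Chernozhukov *and others*, 2023, Theorem 3.1 of the arXiv version.) Let $W^1,\dots,W^n\in\mathbb R^M$ be i.i.d. and centered, with $\operatorname{Var}W_j=1$ and $\mathrm E e^{|W_j|/B}\le2$ for all $j$. The probabilities of any rectangle under $\sqrt n\,\mathbb E_nW$ and under $N(0,\operatorname{Cov}W)$ differ by at most $C_B\{\log^5(Mn)/n\}^{1/4}$.

**(A3)** (Nazarov's inequality; Proposition 3.1 of the same paper.) Let $W\in\mathbb R^M$ be Gaussian, not necessarily centered, with all variances at least $\sigma^2$. For all $x\in\mathbb R$ and $a>0$,
$$
\mathrm P(x<\max_jW_j\le x+a)\le a(\sqrt{2\log M}+2)/\sigma .
$$

A centered quadratic form in a Gaussian vector, divided by its standard deviation, satisfies the moment condition of (A2) with an absolute constant $B$.

## APPENDIX B. PROOFS OF THEOREMS 3.1 AND 3.2

**LEMMA B.1** Under (C1), $cI\preceq H\preceq CI$ and $\operatorname{Cov}\zeta\succeq cI$.

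*Proof.* The $v_i$ lie in $[\Lambda^{-1},\Lambda]$ and the eigenvalues of $\Gamma$ lie in $[\Lambda^{-2},\Lambda^2]$. The first claim follows from
$$
x^THx=\sum_iv_i\operatorname{Var}\Big(\sum_{j\ne i}x_{ij}U_j\Big).
$$

For the second claim we use the Cramér–Rao argument. Let $T_{kl}=U_kU_l$ for $k\ne l$. The Gaussian fourth moment formula gives
$$
\operatorname{Cov}(U_j\varepsilon_i,T_{kl})=\Gamma_{jk}1_{i=l}+\Gamma_{jl}1_{i=k},\qquad \operatorname{Cov}(\psi_i,T_{kl})=0 .
$$
Hence $\operatorname{Cov}(\xi,T)=H$. For a unit vector $x$,
$$
\operatorname{Cov}(x^T\zeta,x^TT_N)=x^T(H_{NN}-H_{NE}H_{EE}^{-1}H_{EN})x\ge c .
$$
Since $\operatorname{Var}(x^TT_N)\le C$, the Cauchy–Schwarz inequality bounds $\operatorname{Var}(x^T\zeta)$ from below. □

Write $h=\sqrt{L/n}$ and $t=\lambda/n$. Let $g=g(r)$ be the negative gradient of the quadratic part of (2.1), divided by $n$.

**LEMMA B.2** Assume (C1), (C2) and $\kappa\nu\le c$. There is an event $\mathcal A$ of probability at least $1-\pi_n-1/n$ on which $\|\mathbb E_n\zeta\|_\infty\le C\kappa h$ and, for every $r=\rho+\delta$ supported on $E$,

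$$
\|g-\mathbb E_n\xi+H\delta\|_\infty\le C\nu(\|\delta\|_\infty+h)+C\Delta_n, \tag{B.1}
$$
$$
\|\delta\|_\infty\le C_1\kappa(\|g_E\|_\infty+h), \tag{B.2}
$$
$$
\|g_N-\mathbb E_n\zeta-Qg_E\|_\infty\le C\kappa^2\nu(\|g_E\|_\infty+h)+C\kappa\Delta_n. \tag{B.3}
$$

*Proof.* Let $S=\mathbb E_nUU^T$, and let $\partial i$ be the set of neighbors of $i$. Define $\mathcal A$ as the event in (C2), intersected with

$$
\max_{i\ne j}|\mathbb E_nU_j\varepsilon_i|+\max_i|\mathbb E_n\psi_i|\le Ch,\qquad \max_{i,j}\|(S-\Gamma)_{j,\partial i}\|_2\le C\sqrt{(d+L)/n}.
$$

We have $d+L\le n$. The probability bound follows from Bernstein's inequality and a union bound, using for each $(i,j)$ a $1/2$-net of the unit sphere of $\mathbb R^{\partial i}$ with at most $5^d$ points.

The rows of $\Gamma$ and $R$ have bounded Euclidean norm, so $\sum_k|\Gamma_{jk}\rho^{ik}|\le C$. On $\mathcal A$ this gives $\|\mathbb E_n\xi\|_\infty\le Ch$, and hence the bound on $\mathbb E_n\zeta$.

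Put $u_i=\frac12\log(\hat\sigma^{ii}/\sigma^{ii})$, so that $\|u\|_\infty\le Ch$. For $k\in\partial i$, put $B_{ik}=r_{ik}e^{u_k-u_i}-\rho^{ik}$. Differentiation gives

$$
g_{ij}=v_ie^{u_j-u_i}\Big\{\mathbb E_nU_j\varepsilon_i-\sum_{k\in\partial i}S_{jk}B_{ik}\Big\}+(i\leftrightarrow j).
$$

With $D=\sqrt d\|\delta\|_\infty+h$, Taylor's formula yields

$$
\|B_{i\cdot}\|_2\le CD,\qquad \big\|\big(B_{ik}-\delta_{ik}-\rho^{ik}(u_k-u_i)\big)_{k\in\partial i}\big\|_2\le ChD .
$$

We make four successive replacements in $g_{ij}$.

1. Replacing $e^{u_j-u_i}$ by 1 costs at most $ChD$.
2. Replacing $S$ by $\Gamma$ costs at most $C\sqrt{(d+L)/n}\,D$.
3. Replacing $B_{ik}$ by $\delta_{ik}+\rho^{ik}(u_k-u_i)$ costs at most $ChD$.
4. Replacing $u$ by $\chi\mathbb E_n\psi$ costs at most $C\Delta_n$.

What remains is $(\mathbb E_n\xi-H\delta)_{ij}$, which proves (B.1).

Let $w=g-\mathbb E_n\xi+H\delta$. Then $\delta_E=H_{EE}^{-1}(\mathbb E_n\xi_E-g_E+w_E)$. Since $\Delta_n\le h$,
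$$
\|\delta\|_\infty\le C\kappa(\|g_E\|_\infty+h)+C\kappa\nu\|\delta\|_\infty .
$$
For small $c$, this gives (B.2). Finally, $g_N=\mathbb E_n\zeta+Qg_E+w_N-Qw_E$, so (B.1) and (B.2) give (B.3). □

Call a minimizer of (2.1) subject to $r_N=0$ a *restricted solution*. Its optimality conditions are $g_e\in t\theta_e\,\partial|r_e|$ for $e\in E$. In particular, $\|g_E\|_\infty\le t$. All restricted solutions have the same fitted values, and hence the same $g$. The same is true of all unrestricted minimizers. Evaluating $g$ at a restricted solution, we obtain the following criterion.

**(W)** If $\|g_N\|_\infty<t$, every minimizer of (2.1) vanishes on $N$. If $\|g_N\|_\infty>t$, none does.

*Proof of Theorem 3.1.* If $\kappa\nu>c$, then $\operatorname{err}(\tau)\ge c$ and there is nothing to prove. Otherwise, work on $\mathcal A$ and take $C_0>C_1$. By (3.1) and (B.2), every restricted solution has signs $s$. Thus $Qg_E=t\,b(\theta)$, and selecting no false edge is equivalent to recovering the signed graph.

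Let $Y=\sqrt n\,\mathbb E_n\zeta$. By (B.3),
$$
\|\sqrt n\,g_N-Y-\tau b(\theta)\|_\infty\le a:=C\kappa^2\nu(\tau+\sqrt L)+C\kappa\sqrt n\Delta_n .
$$
Criterion (W) now gives
$$
\mathrm P(\|Y+\tau b(\theta)\|_\infty\le\tau-2a)-\mathrm P(\mathcal A^c)\le P_\theta(\lambda)\le\mathrm P(\|Y+\tau b(\theta)\|_\infty\le\tau+a)+\mathrm P(\mathcal A^c).
$$

Each $\zeta_f$ is a centered Gaussian quadratic form. After standardizing the coordinates, (A2) replaces $Y$ by $Z$ at a cost of $C(L^5/n)^{1/4}$. Lemma B.1 and (A3), applied to the coordinates of $\pm(Z+\tau b(\theta))$, then remove $a$ at a cost of $Ca\sqrt L$. □

*Proof of Theorem 3.2.* (a) Again we may assume $\kappa\nu\le c$. For $\theta=\mathbf 0$ we have $g_E=0$, so Lemma B.2 gives $\sqrt n\|g_N\|_\infty\le C_2\kappa\sqrt L$ on $\mathcal A$.

If $\tau>C_2\kappa\sqrt L$, then (W) gives $P_{\mathbf 0}(\lambda)\ge1-\pi_n-1/n$, which suffices. If $\tau\le C_2\kappa\sqrt L$, then (3.1) holds. We apply Theorem 3.1 to both methods and use $\Phi_{\mathbf 1}\le\Phi_{\mathbf 0}$, which follows from (A1).

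(b) The triangle inequality and (A1) give
$$
\Phi_\theta(\tau)\ge\mathrm P\big(\|Z\|_\infty\le(1-\beta)\tau\big)\ge\Phi_{\mathbf 1}\big((1-\beta)\tau\big).
$$
Apply Theorem 3.1 to the two ends. □

## APPENDIX C. PROOF OF THEOREM 3.3

Clearly (i) implies (ii).

### C.1 *Condition (iii) implies (i)*

The matrix $\Gamma$ is block diagonal over the components of $G$. Hence $H$ is block diagonal, with one block for the pairs inside each component and one for all pairs joining different components.

For a pair $f$ inside a component, $\zeta_f$ depends only on the variables of that component. For a pair $f=\{i,j\}$ joining two components, $b_f(\theta)=0$ and $\zeta_f=v_iU_j\varepsilon_i+v_jU_i\varepsilon_j$. Changing the sign of $U$ on the component of $i$ preserves the distribution, negates this $\zeta_f$, and fixes every within-component coordinate of $\zeta$. The blocks of $Z$ are therefore uncorrelated, hence independent, and $\Phi_\theta$ is a product of positive factors.

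The between-component factor does not depend on $\theta$, and a clique contains no pair of $N$. Any other component $J$ has a constant multiplier $\theta_J\in[0,1]$ and contributes
$$
\mathrm P\big(\|Z_J+\tau\theta_J\,b_J(\mathbf 1)\|_\infty\le\tau\big).
$$
By (A1) and Lemma B.1, this is at least its value at $\theta_J=1$, with strict inequality exactly when $(1-\theta_J)b_J(\mathbf 1)\ne0$. This proves (i) and the claim about strictness. Theorem 3.1 gives the finite-sample claim.

It remains to show that, if (iii) fails, the inequality fails for any given $\tau$.

### C.2 *Reduction to three small graphs*

We use the following graphs.

- The *path* has edges $01,02$.
- The *paw* has edges $01,02,03,23$.
- The *diamond* has edges $01,02,03,13,23$.

Linking edges through induced paths goes back to Gallai (1967).

**LEMMA C.1** Let a graph be connected and not a clique. If $\theta$ is constant on each induced copy of these three graphs, then $\theta$ is constant.

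*Proof.* It suffices to show $\theta_{ij}=\theta_{ik}$ for any two edges sharing a vertex. If $j$ and $k$ are non-adjacent, these edges form an induced path. Otherwise $T=\{i,j,k\}$ is a triangle. An outside vertex adjacent to exactly one or two vertices of $T$ forms a paw or a diamond with $T$, and we are done.

Suppose instead that every outside vertex is adjacent to all or none of $T$. Let $M$ be the set of those adjacent to all of $T$. If $T\cup M$ is not a clique, choose non-adjacent $x,x'\in M$. If it is a clique, it is not the whole graph, so some $x\in M$ has a neighbor $x'\notin T\cup M$.

In both cases, $\{i,j,x,x'\}$ and $\{i,k,x,x'\}$ each induce a paw or a diamond. Hence $\theta_{ij}=\theta_{ix}=\theta_{ik}$. □

Thus, if (iii) fails, there are two possibilities. Either $\theta$ is non-constant on an induced three-node path, or it is constant on every such path and non-constant on an induced paw or diamond.

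We temporarily allow *boundary models*, in which some edges have $\rho^e=0$ but retain an assigned sign $s_e$. The definitions of $H,Q,\zeta,b,\Phi$ and Lemma B.1 still apply. For fixed $E$ and $s$, the probability $\Phi_\theta(\tau)$ is continuous in $(R,v)$ on the set $\{I-R\succ0,\ v_i>0\}$, and every such $(R,v)$ comes from a covariance matrix.

Replacing $\rho^e$ by $\rho^e+\epsilon s_e$, for small $\epsilon>0$, produces a model with graph exactly $G$ and preserves strict inequalities. It therefore suffices to find a boundary model with $\Phi_\theta(\tau)<\Phi_{\mathbf 1}(\tau)$.

### C.3 *Models on the small graphs*

Set $\rho^{0k}=a_k>0$ with $\sum_ka_k^2<1$, and set all other partial correlations to zero. Take $s_{23}=-1$ and all other signs positive. Choose
$$
v_1=1,\qquad v_0=\eta,\qquad v_2=v_3=\eta^2 .
$$
For the path, omit vertex 3. For $k\ge1$ we have $U_k=a_kU_0+\varepsilon_k$, where $\varepsilon_k$ has unit variance and is independent of the other coordinates of $U$. Also,
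$$
\Gamma_{00}^{-1}=1-\sum_ka_k^2,\qquad \mathrm E(U_0\mid U_2,U_3)=\frac{a_2U_2+a_3U_3}{1-a_1^2}.
$$

Let $q$ be the row of $Q$ for the pair $12$, with $q_e=0$ for absent edges. It solves $H_{EE}q=H_{E,12}$. Divide the equation for edge $ij$ by $\max(v_i,v_j)$ and let $\eta\to0$. For the edges that are present, the limiting equations are

$$
\begin{aligned}
&\operatorname{Cov}(U_k,\ U_2-q_{01}U_0-q_{13}U_3)=0 &&\text{(edge }1k,\ k=0,3),\\
&\operatorname{Cov}(U_k,\ q_{01}U_1+q_{02}U_2+q_{03}U_3)=0&&\text{(edge }0k,\ k=2,3),\\
&\operatorname{Cov}(U_3,\ U_1-q_{02}U_0-q_{23}U_3)=\operatorname{Cov}(U_2,\ q_{03}U_0+q_{13}U_1+q_{23}U_2)&&\text{(edge }23).
\end{aligned}
$$

This system is block triangular and non-singular. Thus $q$ converges to its solution, which is

$$
q_{01}=a_2,\qquad q_{13}=0,\qquad q_{0k}=-\frac{a_1a_2a_k}{1-a_1^2}\ \ (k=2,3),\qquad q_{23}=\frac{(a_1-q_{02})a_3-q_{03}a_2}{2-2a_1^2-a_2^2-a_3^2}.
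$$

We choose the $a_k$ so that $b_{12}(\mathbf 1)\to0$ while $b_{12}(\theta)$ has a non-zero limit.

*Path.* Take $a_1=4/5$ and $a_2=9/20$. Then $q_{02}=-q_{01}$, so $b_{12}(\mathbf 1)\to0$ and
$$
b_{12}(\theta)\to\tfrac{9}{20}(\theta_{01}-\theta_{02})\ne0 .
$$

*Paw and diamond.* Take $a_1=1/2$ and $a_2=a_3=y$. Then
$$
q_{01}=y,\qquad q_{02}=q_{03}=-\frac{2y^2}3,\qquad q_{23}=\frac{y(3+8y^2)}{9-12y^2},
$$
and
$$
b_{12}(\mathbf 1)\to y\Big\{1-\frac{4y}3-\frac{3+8y^2}{9-12y^2}\Big\}.
$$
The expression in braces equals $2/3$ at $y=0$ and $-1/2$ at $y=1/2$. Let $y\in(0,1/2)$ be a root. Then $q_{23}>0$.

In the paw, constancy on induced paths gives $\theta_{01}=\theta_{02}=\theta_{03}\ne\theta_{23}$. Hence $b_{12}(\theta)\to(\theta_{01}-\theta_{23})q_{23}\ne0$. By symmetry, $b_{13}=b_{12}$ for both $\theta$ and $\mathbf 1$, at every $\eta$.

In the diamond, $\theta_{01}=\theta_{02}$ and $\theta_{13}=\theta_{23}$. Hence
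$$
b_{12}(\theta)\to\tfrac23y^2(\theta_{01}-\theta_{03})+(\theta_{01}-\theta_{13})q_{23}.
$$
Exchanging the roles of vertices 0 and 3 gives a second model, with limit
$$
\tfrac23y^2(\theta_{13}-\theta_{03})+(\theta_{13}-\theta_{01})q_{23}.
$$
If both limits vanished, subtraction would give $\theta_{01}=\theta_{13}$, and then $\theta_{03}=\theta_{01}$. Since $\theta$ is non-constant, one of the two models has a non-zero limit.

In every case, for small $\eta$ we have $b(\theta)\neq0$ and $b(\mathbf 1)=x\,b(\theta)$ with $|x|<1$. By (A1), $\Phi_\theta(\tau)<\Phi_{\mathbf 1}(\tau)$ for all $\tau>0$.

The path also shows that the factor in Theorem 3.2(b) is sharp. The limit of $b(\mathbf 1)$ changes sign at $a_2=9/20$, so for small $\eta$ a nearby $a_2$ gives $b(\mathbf 1)=0$ exactly. With $\mathcal K=\{02\}$ we have $0<\beta<1$. Comparing Gaussian tails gives $\Phi_{\mathbf 1}(x\tau)>\Phi_\theta(\tau)$ for every $x>1-\beta$ and all large $\tau$.

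### C.4 *Embedding in $G$*

Let $A$ be the vertex set of the small induced graph, and fix the model just constructed on $A$. Set all remaining partial correlations to zero, with positive signs on the remaining edges. Put $v_k=\eta'$ for $k\notin A$.

Then $\Gamma=\Gamma_{AA}\oplus I$, and $H$ is block diagonal. The blocks are:

- the pairs inside $A$;
- for each $k\notin A$, the pairs $\{ik:i\in A\}$;
- each single pair outside $A$.

The symmetries $U_k\mapsto-U_k$, $k\notin A$, show that the corresponding blocks of $Z$ are independent. Thus $\Phi_\theta(\tau)/\Phi_{\mathbf 1}(\tau)$ is a product over blocks.

The first block contributes a ratio smaller than 1 that does not depend on $\eta'$. The single pairs contribute 1.

The block of $H$ for $k\notin A$ is $\operatorname{diag}(v_i)_{i\in A}+\eta'\Gamma_{AA}$, which becomes diagonal as $\eta'\to0$. On this block, $b(\theta)$ and $b(\mathbf 1)$ therefore tend to zero. The covariance of $Z$ tends to that of $(v_iU_k\varepsilon_i)_{i\in A,\,ik\in N}$, which is non-singular. Hence this block's ratio tends to 1.

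For small $\eta'$ the product is smaller than 1, so (ii) fails. □

## APPENDIX D. PROOF OF PROPOSITION 3.4

Take $\rho^{01}=1/2$, $\rho^{02}=m/\sqrt n$, $v_0=v_1=1$ and $v_2=\eta$. As $n\to\infty$,
$$
H_{01,02}=O(n^{-1/2}),\qquad H_{02,02}\to H_*=1+4\eta/3,\qquad Q\to(0,q),\quad q=\frac{2\eta}{3+4\eta}.
$$
Let $(Z,W)$ be the Gaussian limit of $\sqrt n\,\mathbb E_n(\zeta_{12},\xi_{02})$. Write $[x]_\tau$ for the projection of $x$ onto $[-\tau,\tau]$.

For the restricted SPACE solution, optimality gives $g_{02}=[g_{02}+H_{02,02}r_{02}]_t$. By (B.1) and (B.2),
$$
\sqrt n(g_{02}+H_{02,02}r_{02})=\sqrt n\,\mathbb E_n\xi_{02}+H_*m+o_P(1).
$$
By (B.3), $\sqrt n\,g_{12}$ converges in distribution to $Z+q[W+H_*m]_\tau$. For $\theta=\mathbf 0$, it converges to $Z$.

As $\eta\to0$, the covariance of $(Z,W)$ tends to that of $(U_2\varepsilon_1,U_2\varepsilon_0)$, which has unit variances and correlation $-1/2$. For small $\eta$ the limit laws are therefore continuous. By (W), the two limiting probabilities are $F(q,\eta)$ and $F(0,\eta)$, where
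$$
F(x,\eta)=\mathrm P\big(|Z+x[W+H_*m]_\tau|\le\tau\big).
$$

Conditioning on $W$ shows that $\partial_xF$ is continuous near $(0,0)$. With $\phi$ the standard normal density,
$$
\partial_xF(0,0)=\phi(\tau)\big\{\mathrm E([W+m]_\tau\mid Z=-\tau)-\mathrm E([W+m]_\tau\mid Z=\tau)\big\}.
$$
This is positive, because the two conditional laws of $W$ are $N(\tau/2,3/4)$ and $N(-\tau/2,3/4)$. Hence $F(q,\eta)>F(0,\eta)$ for small $\eta>0$. □

## APPENDIX E. PROOF OF THEOREM 4.1

Let $\alpha=0.9$ and $\omega=1+\alpha^2=1.81$. Put $m_1=m_p=\omega$ and $m_i=1$ otherwise. Then $\sigma^{ii}$ is proportional to $1/m_i$, all signs are positive, $\rho_{\min}=\alpha/\omega$, and (C1) holds with $\Lambda=19$. For distinct $i,j,k$,
$$
H_{ij,ik}=\frac{m_i\Sigma_{jk}}{\sqrt{m_jm_k}},\qquad H_{ij,ij}=\frac{m_i^2+m_j^2}{m_im_j}.
$$
Consequently, for $j\ge i+2$,

$$
b_{ij}(\theta)=\frac{\alpha^{j-i-1}}{\sqrt{m_im_j}}\big\{m_i^2(y_i+\alpha^2y_{i-1})+m_j^2(y_{j-1}+\alpha^2y_j)\big\}, \tag{E.1}
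$$

where $y_0=y_p=0$ and

$$
(m_k^2+m_{k+1}^2)y_k+\alpha^2(y_{k-1}+y_{k+1})=\theta_k\sqrt{m_km_{k+1}},\qquad 1\le k<p. \tag{E.2}
$$

This system is diagonally dominant with margin at least $2-2\alpha^2$, and each row of $H_{NE}$ has at most four non-zero entries. Thus $\|y\|_\infty$ and $\kappa$ are bounded by absolute constants.

*The shift for SPACE.* Write $y_k=1/(2\omega)+x_k$ for $1\le k<p$. For $2\le k\le p-2$, (E.2) becomes
$$
2x_k+\alpha^2(x_{k-1}+x_{k+1})=0. \tag{E.3}
$$
Since $\alpha<1$, the maximum of $|x_k|$ is attained at an end, and by symmetry at $k=1$. There,
$$
(\omega^2+1)x_1+\alpha^2x_2=\sqrt\omega-(\omega+1)/2\in(-0.060,-0.059).
$$
Hence $\max_k|x_k|\le0.060/(\omega^2+1-\alpha^2)<0.018$ and $x_1=x_{p-1}<0$. In particular, $y_k>0$ for $1\le k<p$.

According as the pair contains zero, one or two end vertices, (E.1) bounds $|b_{ij}(\mathbf 1)|$ by
$$
\alpha(1+0.036\,\omega),\qquad \frac{\alpha}{\sqrt\omega}\Big(\frac{\omega+1}2+0.018\,\omega\Big),\qquad \alpha .
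$$
All three are below $0.97$, so $\|b(\mathbf 1)\|_\infty\le0.97$.

*The shift for SCPG.* Let $k$ be $\ell$-isolated. Put $z=(1-\sqrt{1-\alpha^4})/\alpha^2=0.5105\ldots$, which solves $\alpha^2z^2-2z+\alpha^2=0$. The sequence
$$
x_j=y_j-\frac1{2\omega}+\frac{(-z)^{|j-k|}}{2\sqrt{1-\alpha^4}}
$$
is bounded and satisfies (E.3) at every index $j$ with $|j-k|\le\ell$. Iterating $|x_j|\le\alpha^2\max(|x_{j-1}|,|x_{j+1}|)$ gives $x_j=O(\alpha^{2\ell})$ for $|j-k|\le4$. For $f=\{k+2,k+4\}$, (E.1) yields

$$
b_f(\theta)=\alpha+\frac{\alpha(\alpha^2z-z^2+z^3-\alpha^2z^4)}{2\sqrt{1-\alpha^4}}+O(\alpha^{2\ell})=1.077\ldots+O(\alpha^{2\ell}).
$$

Fix $\ell$ so that $b_f(\theta)\ge1.07$.

*Part (a).* Work on $\mathcal A$, which does not depend on $\lambda$ or $\theta$. Let $C\sqrt L\le\tau\le c\sqrt n$, with $C$ large and $c$ small. For large $n$, (B.2) shows that the restricted solutions of both methods have the correct signs. Lemma B.2 then gives $\|g_N/t-b\|_\infty\le0.02$ for each method. Thus $\|g_N\|_\infty\le0.99t$ for SPACE and $g_f\ge1.05t$ for SCPG. Criterion (W) proves (a).

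*Part (b).* Suppose that, on $\mathcal A$, an SCPG minimizer has the correct signed graph at some $\lambda=\tau\sqrt n$. Then $Qg_E=t\,b(\theta)$ and $\|g_N\|_\infty\le t$. Since $\nu\sqrt L+\sqrt n\Delta_n\to0$, (B.3) gives, for large $n$,
$$
\|Y+\tau b(\theta)\|_\infty\le1.01\tau+1,\qquad Y=\sqrt n\,\mathbb E_n\zeta .
$$
The coordinate $f$ gives $0.06\tau\le|Y_f|+1$. Since $\|b(\theta)\|_\infty\le\kappa$, it follows that
$$
\|Y\|_\infty\le C(|Y_f|+1). \tag{E.4}
$$

The event (E.4) does not involve $\lambda$. Its right side is bounded in probability, because $\operatorname{Var}Y_f\le C$.

By Lemma B.1, $Z$ is distributed as the sum of an $N(0,cI)$ vector and an independent Gaussian vector. Thus (A1) and (A2) give, for each fixed $M$,
$$
\mathrm P(\|Y\|_\infty\le M)\le\mathrm P\big(|N(0,c)|\le M\big)^{|N|}+o(1)\to0 .
$$
Hence the probability of (E.4) tends to zero, which proves (b). □

## REFERENCES

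ANDERSON, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society* **6**, 170–176.

BACH, F. (2009). Model-consistent sparse estimation through the bootstrap. arXiv:0901.3202.

BICKEL, P. J., RITOV, Y. AND TSYBAKOV, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *The Annals of Statistics* **37**, 1705–1732.

BOGDAN, M., CHOJECKI, A., HEJNÝ, I., KOŁODZIEJEK, B. AND WALLIN, J. (2025). Identifying network hubs with the partial correlation graphical LASSO. arXiv:2508.12258.

BU, Y. AND LEDERER, J. (2017). Integrating additional knowledge into estimation of graphical models. arXiv:1704.02739.

CHERNOZHUKOV, V., CHETVERIKOV, D., KATO, K. AND KOIKE, Y. (2023). High-dimensional data bootstrap. *Annual Review of Statistics and Its Application* **10**, 427–449. arXiv:2205.09691.

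DEMKO, S., MOSS, W. F. AND SMITH, P. W. (1984). Decay rates for inverses of band matrices. *Mathematics of Computation* **43**, 491–499.

GALLAI, T. (1967). Transitiv orientierbare Graphen. *Acta Mathematica Academiae Scientiarum Hungaricae* **18**, 25–66.

HEJNÝ, I., WALLIN, J. AND BOGDAN, M. (2025). Asymptotic distribution of low-dimensional patterns induced by non-differentiable regularizers under general loss functions. arXiv:2506.12621.

KNIGHT, K. AND FU, W. (2000). Asymptotics for lasso-type estimators. *The Annals of Statistics* **28**, 1356–1378.

MA, J., SHOJAIE, A. AND MICHAILIDIS, G. (2016). Network-based pathway enrichment analysis with incomplete network information. *Bioinformatics* **32**, 3165–3174.

MEINSHAUSEN, N. AND BÜHLMANN, P. (2006). High-dimensional graphs and variable selection with the lasso. *The Annals of Statistics* **34**, 1436–1462.

PENG, J., WANG, P., ZHOU, N. AND ZHU, J. (2009). Partial correlation estimation by joint sparse regression models. *Journal of the American Statistical Association* **104**, 735–746.

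RAVIKUMAR, P., WAINWRIGHT, M. J., RASKUTTI, G. AND YU, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics* **5**, 935–980.

WAINWRIGHT, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory* **55**, 2183–2202.

WANG, Z., XU, W., SAN LUCAS, F. A. AND LIU, Y. (2013). Incorporating prior knowledge into gene network study. *Bioinformatics* **29**, 2633–2640.

WASSERMAN, L., KOLAR, M. AND RINALDO, A. (2014). Berry–Esseen bounds for estimating undirected graphs. *Electronic Journal of Statistics* **8**, 1188–1224.

YU, D., SON, W., LIM, J. AND XIAO, G. (2015). Statistical completion of a partially identified graph with applications for the estimation of gene regulatory networks. *Biostatistics* **16**, 670–685.

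ZHOU, S., VAN DE GEER, S. AND BÜHLMANN, P. (2009). Adaptive Lasso for high dimensional regression and Gaussian graphical modeling. arXiv:0903.2515.

ZUO, Y., CUI, Y., YU, G., LI, R. AND RESSOM, H. W. (2017). Incorporating prior biological knowledge for network-based differential gene expression analysis using differentially weighted graphical LASSO. *BMC Bioinformatics* **18**, 99.
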